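# On convergence of linearly parameterized ResNets: A short proof without back-propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of gradient descent (GD) for deep networks is usually proven by computing the gradient of the risk and then estimating it. Barboni, Peyré and Vialard followed this route for infinitely deep Residual Networks (ResNets) with residuals in a Reproducing Kernel Hilbert Space (RKHS), and obtained linear convergence when the initial risk is small. We give a short, self-contained proof of their theorem in which the gradient is never computed. We test it against a single direction, chosen by kernel interpolation so that, to first order, each data point is displaced at constant speed towards its target. The adjoint equation, its stability analysis and the upper Polyak-Łojasiewicz inequality all disappear. The argument yields the original statement under a weaker condition on the initial risk, with a better rate and an explicit step size. As an application, we recover global convergence at finite width with a number of Random Fourier Features quadratic in the size of the dataset.

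## 1 Introduction

Overparameterized neural networks are routinely trained to zero loss although their risk is not convex. For ResNets [12], whose skip connections allow very large depths, one would like an explanation that does not deteriorate as layers are added. The main theorem of Barboni, Peyré and Vialard [3, Theorem 2] provides one. The purpose of this paper is to simplify its proof.

**Continuous models.** In the limit of infinite depth, the forward pass of a ResNet becomes a differential equation [6] and training becomes a control problem. Back-propagation then takes the form of an adjoint equation, solved backward in depth. This is the efficient way to evaluate the gradient. To show that the gradient is large, however, it is enough to exhibit one direction in which the risk varies quickly.

**RKHS parameterization.** Such a direction is easy to build when the residuals range over a linear space in which one can interpolate. Let $V$ be a RKHS of vector fields on $\mathbb R^q$ with matrix-valued kernel $K$, so that $\langle f,K(\cdot,z)a\rangle_V=\langle f(z),a\rangle$ for $f\in V$ and $z,a\in\mathbb R^q$.

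**Definition 1** (RKHS-NODE, [3])**.** Fix $A\in\mathbb R^{q\times d}$ and $B\in\mathbb R^{d'\times q}$. A *control* $v\in L^2([0,1],V)$ maps an input $x\in\mathbb R^d$ to $F(v,x):=Bz_1$, where
$$\dot z_t=v_t(z_t),\qquad z_0=Ax. \tag{1}$$

**Supervised learning.** Given data $(x^i,y^i)_{1\le i\le N}$, the empirical risk and the GD iterates with step size $\eta$ are
$$L(v):=\frac1{2N}\sum_{i=1}^N\|F(v,x^i)-y^i\|^2,\qquad v^{k+1}=v^k-\eta\nabla L(v^k).$$
As the statement of [3] requires, we assume that $A$ is injective, that $B$ is surjective, and that the separation $\delta:=\min_{i\ne j}\|x^i-x^j\|$ is positive.

## 2 Related works and contributions

**Infinite depth.** The proof in [3] first expresses $\nabla L$ through adjoint variables. Bounding these from both sides gives a lower and an upper Polyak-Łojasiewicz (PL) inequality. The states, the adjoints and the kernel sections of two different controls are then compared, to show that $\nabla L$ is locally Lipschitz. A criterion of Liu, Zhu and Belkin [13] concludes. We know of no other proof of this theorem. Related local PL analyses have since been carried out for gradient flow on ResNets with trained hidden layers [15, 4] and on Transformers [2].

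**Łojasiewicz inequalities.** That a lower bound on the gradient suffices to control the length of a trajectory is an idea of Łojasiewicz [14]. Discrete versions appear in [1], in Oymak and Soltanolkotabi [16, Section 5] and in Chatterjee [5]. Theorem 1 below is this known argument, and we claim no novelty for it.

**Control theory.** Differentiating an endpoint map through the linearized equation is classical, see e.g. [18, Section 2.2]. So is the device of prescribing trajectories and solving for the control, which Gugat [10] combines with interpolation to prove exact controllability of neural ODEs. Non-degeneracy bounds that decay like $(1+\|v\|)^{-2}$ are central to the continuation method of Sussmann and Chitour [19, 7]. Gassiat and Suciu [9] use such bounds to prove convergence of gradient flows on control space, in particular for elliptic systems. Our PL constant contains a factor of the same form.

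**Contributions.** We prove [3, Theorem 2] from two facts about the linearized equation: it approximates the model up to a quadratic error (Property 1), and it can be steered along straight lines (Property 2). The two proofs compare as follows.

| Step | In [3] | Here |
|---|---|---|
| Differential of $L$ | Lagrangian and adjoint equation | One Taylor estimate |
| Descent inequality | Stability of states, adjoints and kernel sections | The same estimate |
| Lower PL inequality | Gradient formula and bounds on the adjoints | One test direction |
| Upper PL inequality | Needed to confine the iterates | Not needed |

From [3] we keep, and reprove, the two elementary estimates on the forward equation: separation of the trajectories and Lipschitz dependence on the control. The only results quoted in the proof are Carathéodory's existence theorem and Grönwall's inequality. The whole proof is in Appendices A and B. Section 5 is a separate application, which recovers the finite width result [3, Theorem 3].

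**Notations.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for operator norms, and $L^2$ for $L^2([0,1],V)$. For a matrix $M$, $\sigma_{\min}(M)$ and $\sigma_{\max}(M)$ are the extreme values of $\|M\theta\|$ over unit vectors $\theta$. Once a control $v$ is fixed, $z^i$ is the solution of (1) with input $x^i$, and $\varepsilon^i:=Bz^i_1-y^i$ is its error. Thus $\sum_i\|\varepsilon^i\|^2=2NL(v)$.

## 3 Analysis of convergence under a one-sided PL inequality

We begin with a general criterion, proven in Appendix A. It holds because the length of each step of GD is controlled by the decrease of $\sqrt L$.

**Theorem 1** (after [14, 16])**.** *Let $\mathcal H$ be a Hilbert space and $L:\mathcal H\to\mathbb R_+$ a differentiable function. Let $v^0\in\mathcal H$, $R\ge0$ and $\mu,\beta>0$. Assume that every point $v$ of*
$$S:=\{v:\ \|v-v^0\|\le R,\ L(v)\le L(v^0)\}$$
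*satisfies*
$$\|\nabla L(v)\|^2\ge2\mu L(v), \tag{2}$$
$$L(v+h)\le L(v)+\langle\nabla L(v),h\rangle+\tfrac\beta2\|h\|^2\quad\text{for all }h\in\mathcal H. \tag{3}$$
*If $8L(v^0)\le\mu R^2$ and $0<\eta\le1/\beta$, then GD converges to a zero of $L$, and for all $k\ge0$*
$$L(v^k)\le(1-\eta\mu)^kL(v^0)\qquad\text{and}\qquad\|v^k-v^0\|\le R.$$

## 4 Properties of RKHS-NODE

We now establish (3) and (2), in this order, under the two assumptions of [3].

### 4.1 First order expansion of the risk

**Assumption 1** (Admissibility)**.** The space $V$ embeds in $W^{2,\infty}(\mathbb R^q,\mathbb R^q)$: for some $\kappa>0$ and all $f\in V$,
$$\|f\|_\infty+\|Df\|_{2,\infty}+\|D^2f\|_{2,\infty}\le\kappa\|f\|_V.$$

Thus $f$ is $C^1$, and $\kappa\|f\|_V$ bounds $f$ as well as the Lipschitz constants of $f$ and $Df$. For a control $v$ and a direction $h\in L^2$, the *linearized problem* is
$$\dot\zeta^i_t=Dv_t(z^i_t)\,\zeta^i_t+h_t(z^i_t),\qquad\zeta^i_0=0. \tag{4}$$
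The following property is proven in Appendix B.2.

**Property 1.** *Under Assumption 1, $L$ is Fréchet differentiable on $L^2$ and*
$$\langle\nabla L(v),h\rangle_{L^2}=\frac1N\sum_{i=1}^N\langle\varepsilon^i,B\zeta^i_1\rangle. \tag{5}$$
*If $\|v\|_{L^2}\le\rho$ and $L(v)\le L_0$, then (3) holds with*
$$\beta(\rho,L_0):=c^2\|B\|_2\Big(\|B\|_2+(2+c\rho)\sqrt{2L_0}\Big),\qquad c:=\kappa e^{\kappa\rho}.$$

### 4.2 PL property of RKHS-NODE

For points $z^1,\dots,z^N\in\mathbb R^q$, let $\mathbb K((z^i)_i):=(K(z^i,z^j))_{i,j}\in\mathbb R^{Nq\times Nq}$ be their kernel matrix.

**Assumption 2** ($N$-universality)**.** One has $\Lambda:=\sup_{(z^i)}\lambda_{\max}(\mathbb K((z^i)_i))<\infty$ and, for every $s>0$,
$$\lambda(s^{-1}):=\inf\Big\{\lambda_{\min}\big(\mathbb K((z^i)_i)\big):\ \min_{i\ne j}\|z^i-z^j\|\ge s\Big\}>0.$$

Only the configurations that the network can reach will matter. We therefore set
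$$\lambda_\rho:=\inf\Big\{\lambda_{\min}\big(\mathbb K((z^i_t)_i)\big):\ \|v\|_{L^2}\le\rho,\ t\in[0,1]\Big\}.$$

**Property 2.** *Let Assumption 1 hold and let $\rho\ge0$.*

***(i)*** *Every control with $\|v\|_{L^2}\le\rho$ satisfies*
$$\|\nabla L(v)\|_{L^2}^2\ge2m(\rho)L(v),\qquad m(\rho):=\frac{\sigma_{\min}(B^\top)^2\,\lambda_\rho}{N(1+\kappa\rho)^2}.$$

***(ii)*** *Under Assumption 2, $\lambda_\rho\ge\lambda\big(\sigma_{\min}(A)^{-1}\delta^{-1}e^{\kappa\rho}\big)$.*

*Sketch of proof of (i).* Pick $\xi^i$ with $B\xi^i=\varepsilon^i$, and require the solution of (4) to be the straight line $\zeta^i_t=t\xi^i$. This prescribes the values of $h_t$ at the $N$ points $z^i_t$. Kernel interpolation provides such an $h$ with $\|h\|_{L^2}^2\le2L(v)/m(\rho)$. By (5), $\langle\nabla L(v),h\rangle_{L^2}=2L(v)$, and the Cauchy-Schwarz inequality concludes. The full proof is in Appendix B.3.

### 4.3 Convergence of RKHS-NODE

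The main result follows by inserting the two properties in Theorem 1 (see Appendix B.4). Part (ii) is the statement of [3, Theorem 2], with an explicit step size.

**Theorem 2.** *Let $V$ satisfy Assumption 1. Let $v^0\in L^2$ and $R\ge0$, set $\rho:=\|v^0\|_{L^2}+R$, and take $0<\eta\le1/\beta(\rho,L(v^0))$.*

***(i)*** *If $0<\mu\le m(\rho)$ and $8L(v^0)\le\mu R^2$, then GD converges in $L^2$ to a control of zero risk, and for all $k\ge0$*
$$L(v^k)\le(1-\eta\mu)^kL(v^0)\qquad\text{and}\qquad\|v^k-v^0\|_{L^2}\le R.$$

***(ii)*** *In particular, let $V$ also satisfy Assumption 2, write $\bar\lambda:=\lambda(\sigma_{\min}(A)^{-1}\delta^{-1}e^{\kappa\rho})$, and suppose that*
$$\frac{\sqrt8\,\sigma_{\max}(B^\top)\sqrt{N\Lambda L(v^0)}\;e^{3\kappa\rho}}{\sigma_{\min}(B^\top)^2\,\bar\lambda}\le R. \tag{6}$$
*Then the same conclusion holds with $\mu:=\frac1N\sigma_{\min}(B^\top)^2\,\bar\lambda\,e^{-2\kappa\rho}$.*

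**Remark 1.** Under Assumption 2, part (i) replaces $e^{-2\kappa\rho}$ by $(1+\kappa\rho)^{-2}$ in the rate, and replaces (6) by the weaker condition
$$\frac{(1+\kappa\rho)\sqrt{8NL(v^0)}}{\sigma_{\min}(B^\top)\sqrt{\bar\lambda}}\le R.$$
Neither $\Lambda$ nor the condition number of $B$ appears. The result remains local, because $\bar\lambda$ may degenerate as $\rho$ grows.

## 5 Enforcing convergence with finite width

Theorem 2 (i) only involves reachable configurations, so it applies directly to Random Fourier Features [17]. We take $q=d+d'$ and the scaling matrices of [3],
$$A=\alpha\,(\mathrm{Id}_d,0)^\top,\qquad B=\alpha\,(0,\mathrm{Id}_{d'}),\qquad\alpha>0.$$
Let $\omega^1,\dots,\omega^r$ be independent copies of a random vector $\omega\in\mathbb R^q$ that has a density and satisfies $\mathbb E\|\omega\|^8<\infty$. This covers the frequency distributions considered in [3, Theorem 3], namely those of the Matérn kernels with $\nu>4$ and of the Gaussian kernel. We write the features $e^{\imath\langle\omega^j,z\rangle}$ in real form, so that the residuals are real vector fields:
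$$\varphi(z):=\frac1{\sqrt r}\big(\cos\langle\omega^j,z\rangle,\ \sin\langle\omega^j,z\rangle\big)_{1\le j\le r},\qquad\hat V:=\{W\varphi:\ W\in\mathbb R^{q\times2r}\}.$$
Almost surely the vectors $\pm\omega^j$ are distinct, so $W\varphi$ determines $W$. With the norm $\|W\|$, the space $\hat V$ is a RKHS with kernel $\langle\varphi(z),\varphi(z')\rangle\,\mathrm{Id}_q$.

**Theorem 3** (Global convergence)**.** *There is $\alpha_0$, depending only on the dataset and on the law of $\omega$, with the following property. For all $\alpha\ge\alpha_0$, $\tau>0$ and $r\ge17\tau N^2$, with probability at least $1-\tau^{-1}$, GD on $L^2([0,1],\hat V)$ started at $v^0=0$ with a small enough step size converges linearly to a control of zero risk.*

Taking $\alpha\ge\max(\alpha_0,e)$ gives [3, Theorem 3], which asserts convergence for some $A,B$ when $r\ge\Omega(\tau(q^8+qN^2\log\|A\|_2))$. The proof, in Appendix C, needs no uniform approximation theorem for random features. As in Du et al. [8], it controls the Gram matrix at initialization and then perturbs it. It therefore takes place in the lazy regime.

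## 6 Conclusion

Convergence of GD for RKHS-NODEs follows from one Taylor estimate and one interpolation problem, both posed on the linearized forward equation. Avoiding the adjoint shortens the proof and removes the exponential prefactors from the condition on the initial risk. The only exponential left in that condition measures how close two data points can come along the flow.

## A Proofs of Section 3

*Proof of Theorem 1.* Put $\ell_k:=\sqrt{L(v^k)}$ and $g_k:=\|\nabla L(v^k)\|$. If $v^k\in S$, then (3) with $h=-\eta\nabla L(v^k)$ gives
$$\tfrac\eta2\,g_k^2\le\ell_k^2-\ell_{k+1}^2\le2\ell_k(\ell_k-\ell_{k+1}).$$
In particular $\ell_{k+1}\le\ell_k$. By (2) we have $\ell_k\le g_k/\sqrt{2\mu}$, and therefore
$$\ell_{k+1}^2\le(1-\eta\mu)\,\ell_k^2\qquad\text{and}\qquad\|v^{k+1}-v^k\|=\eta g_k\le\sqrt{8/\mu}\,(\ell_k-\ell_{k+1}), \tag{7}$$
the second inequality being trivial when $g_k=0$. If $v^0,\dots,v^k\in S$, summing it yields
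$$\sum_{l=0}^k\|v^{l+1}-v^l\|\le\sqrt{8/\mu}\;\ell_0\le R,$$
so $v^{k+1}\in S$. By induction all iterates lie in $S$. Their path has finite length, so they converge.

The first inequality in (7) gives the rate, since either $\ell_0=0$ and all $\ell_k$ vanish, or it forces $1-\eta\mu\ge0$. By continuity, $L$ vanishes at the limit. ∎

## B Proofs of Section 4

### B.1 About the forward and linearized problems

By Assumption 1, $f(z)$ and $Df(z)$ are continuous functions of $(f,z)\in V\times\mathbb R^q$. The map $z\mapsto K(\cdot,z)a\in V$ is continuous as well, because
$$\langle f,K(\cdot,z)a-K(\cdot,z')a\rangle_V=\langle f(z)-f(z'),a\rangle\le\kappa\|f\|_V\|z-z'\|\|a\|.$$
Hence all the functions of $t$ considered below are measurable.

Carathéodory's theorem [11, Section I.5] states that $\dot z=g(t,z)$ has a unique absolutely continuous solution on $[0,1]$ for each initial value, provided that $g$ is measurable in $t$ and that $\|g(t,0)\|$ and the Lipschitz constant of $g(t,\cdot)$ are bounded by an integrable function. This applies to (1) and (4). All our estimates on their solutions come from the following form of Grönwall's inequality.

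**Lemma 1.** *Let $\|v\|_{L^2}\le\rho$ and let $b\ge0$ be integrable. If $w:[0,1]\to\mathbb R^q$ is absolutely continuous and $\|\dot w_t\|\le\kappa\|v_t\|_V\|w_t\|+b_t$ almost everywhere, then*
$$\|w_t\|\le e^{\kappa\rho}\Big(\|w_s\|+\int_0^1b\Big)\qquad\text{for all }s,t\in[0,1].$$

*Proof.* Integrate the hypothesis from $s$, forward or backward in time, and apply Grönwall's inequality with $\int_0^1\kappa\|v_t\|_V\,dt\le\kappa\rho$. ∎

### B.2 Proof of Property 1

Let $\|v\|_{L^2}\le\rho$ and let $h\in L^2$ be arbitrary. Fix an index $i$ and omit it. Let $\bar z$ solve (1) for the control $v+h$, and put $w:=\bar z-z$, so that
$$\dot w_t=v_t(\bar z_t)-v_t(z_t)+h_t(\bar z_t).$$
Both $w$ and $\zeta$ vanish at $t=0$ and satisfy the hypothesis of Lemma 1 with $b_t=\kappa\|h_t\|_V$. Hence
$$\|w_t\|\le c\|h\|_{L^2}\qquad\text{and}\qquad\|\zeta_t\|\le c\|h\|_{L^2}. \tag{8}$$
Their difference $u:=w-\zeta$ solves
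$$\dot u_t=Dv_t(z_t)u_t+\big[v_t(\bar z_t)-v_t(z_t)-Dv_t(z_t)w_t\big]+\big[h_t(\bar z_t)-h_t(z_t)\big].$$
By Assumption 1, the two brackets have norm at most $\frac\kappa2\|v_t\|_V\|w_t\|^2$ and $\kappa\|h_t\|_V\|w_t\|$. Lemma 1 and (8) then give
$$\|u_1\|\le e^{\kappa\rho}\Big(\frac{\kappa\rho c^2}2+\kappa c\Big)\|h\|_{L^2}^2=\frac{c^2}2(2+c\rho)\|h\|_{L^2}^2. \tag{9}$$
Restoring the indices and expanding $\|\varepsilon^i+Bw^i_1\|^2$, we get
$$L(v+h)-L(v)-\frac1N\sum_i\langle\varepsilon^i,B\zeta^i_1\rangle=\frac1N\sum_i\langle\varepsilon^i,Bu^i_1\rangle+\frac1{2N}\sum_i\|Bw^i_1\|^2.$$
By (8), (9) and $\frac1N\sum_i\|\varepsilon^i\|\le\sqrt{2L(v)}$, the right-hand side is at most $\frac12\beta(\rho,L(v))\|h\|_{L^2}^2$ in absolute value. The maps $h\mapsto\zeta^i_1$ are linear, and bounded by (8). This proves differentiability, (5) and (3) at once. ∎

### B.3 Proof of Property 2

**Proof of (i).** We may assume $\lambda_\rho>0$ and $L(v)>0$. Let $\xi^i:=B^\top(BB^\top)^{-1}\varepsilon^i$, so that $B\xi^i=\varepsilon^i$ and $\|\xi^i\|\le\|\varepsilon^i\|/\sigma_{\min}(B^\top)$. With $\mathbb K_t:=\mathbb K((z^i_t)_i)$, define $a_t,\gamma_t\in(\mathbb R^q)^N$ and $h_t\in V$ by
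$$a^i_t:=\xi^i-t\,Dv_t(z^i_t)\,\xi^i,\qquad\gamma_t:=\mathbb K_t^{-1}a_t,\qquad h_t:=\sum_jK(\cdot,z^j_t)\gamma^j_t.$$
Then $h_t(z^i_t)=a^i_t$, and the reproducing property gives
$$\|h_t\|_V^2=\langle a_t,\mathbb K_t^{-1}a_t\rangle\le\frac{\|a_t\|^2}{\lambda_\rho}\le\big(1+\kappa\|v_t\|_V\big)^2\,\frac{2NL(v)}{\sigma_{\min}(B^\top)^2\lambda_\rho}.$$
Since $\int_0^1(1+\kappa\|v_t\|_V)^2dt\le(1+\kappa\rho)^2$, we have $h\in L^2$ and $\|h\|_{L^2}^2\le2L(v)/m(\rho)$.

For this $h$, the solution of (4) is $\zeta^i_t=t\xi^i$, because $Dv_t(z^i_t)\,t\xi^i+a^i_t=\xi^i$. Thus $B\zeta^i_1=\varepsilon^i$, and (5) gives
$$2L(v)=\langle\nabla L(v),h\rangle_{L^2}\le\|\nabla L(v)\|_{L^2}\sqrt{2L(v)/m(\rho)},$$
which is the claim.

**Proof of (ii).** Let $\|v\|_{L^2}\le\rho$ and $i\ne j$. Lemma 1 applies to $w=z^i-z^j$ with $b=0$. For every $t$, it gives
$$\sigma_{\min}(A)\,\delta\le\|z^i_0-z^j_0\|\le e^{\kappa\rho}\|z^i_t-z^j_t\|.$$
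The claim follows from the definition of $\lambda$. ∎

### B.4 Proof of Theorem 2

**Proof of (i).** Every $v$ in the set $S$ of Theorem 1 has $\|v\|_{L^2}\le\rho$ and $L(v)\le L(v^0)$. So Property 2 gives (2), Property 1 gives (3) with $\beta=\beta(\rho,L(v^0))$, and Theorem 1 applies.

**Proof of (ii).** Property 2 (ii) and $1+\kappa\rho\le e^{\kappa\rho}$ show that $0<\mu\le m(\rho)$. The left-hand side of (6) equals
$$\sqrt{\frac{8L(v^0)}\mu}\cdot\frac{\sigma_{\max}(B^\top)}{\sigma_{\min}(B^\top)}\cdot\sqrt{\frac\Lambda{\bar\lambda}}\cdot e^{2\kappa\rho},$$
and each of the last three factors is at least $1$. Hence $8L(v^0)\le\mu R^2$, and (i) applies. ∎

## C Proofs of Section 5

*Proof of Theorem 3.* Define the deterministic constants
$$M:=(\mathbb E\|\omega\|^8)^{1/2},\qquad\kappa:=1+(2M)^{1/4}+(2M)^{1/2},\qquad R:=\frac1{4\kappa^2\sqrt N}.$$

**Admissibility.** The average $T:=\frac1r\sum_j\|\omega^j\|^4$ has mean at most $M$ and variance at most $M^2/r$. By Chebyshev's inequality, $T\le2M$ outside an event of probability at most $1/r$. We have $\|\varphi(z)\|=1$ and, for unit vectors $\theta,\theta'$,
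$$\|D\varphi(z)\theta\|^2=\frac1r\sum_j\langle\omega^j,\theta\rangle^2\le\sqrt T,\qquad\|D^2\varphi(z)(\theta,\theta')\|^2=\frac1r\sum_j\langle\omega^j,\theta\rangle^2\langle\omega^j,\theta'\rangle^2\le T.$$
When $T\le2M$, the space $\hat V$ thus satisfies Assumption 1 with constant $\kappa$, and $\varphi$ is $\kappa$-Lipschitz.

**Conditioning at initialization.** Let $\Phi_t\in\mathbb R^{2r\times N}$ have columns $\varphi(z^i_t)$, so that $\mathbb K((z^i_t)_i)=(\Phi_t^\top\Phi_t)\otimes\mathrm{Id}_q$. The matrix $G:=\Phi_0^\top\Phi_0$ does not depend on the control, and its entries are
$$G_{il}=\frac1r\sum_j\cos\langle\omega^j,A(x^i-x^l)\rangle.$$
Its expectation has unit diagonal and does not depend on $r$. By the Riemann-Lebesgue lemma, $\mathbb EG\to\mathrm{Id}_N$ as $\alpha\to\infty$, so $\lambda_{\min}(\mathbb EG)\ge1/2$ for $\alpha$ large.

Each entry of $G$ has variance at most $1/r$, whence $\mathbb E\|G-\mathbb EG\|^2\le N^2/r$. By Markov's inequality, $\|G-\mathbb EG\|\le1/4$ outside an event of probability at most $16N^2/r$. In that case $\sigma_{\min}(\Phi_0)\ge1/2$.

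**Conclusion.** With probability at least $1-17N^2/r\ge1-\tau^{-1}$, neither exceptional event occurs. Then, for $\|v\|_{L^2}\le R$, equation (1) gives $\|z^i_t-z^i_0\|\le\kappa R$, so
$$\|\Phi_t-\Phi_0\|\le\sqrt N\kappa^2R=\tfrac14.$$
Therefore $\sigma_{\min}(\Phi_t)\ge1/4$ and $\lambda_R\ge1/16$, which gives
$$m(R)\ge\mu:=\frac{\alpha^2}{16N(1+\kappa R)^2}.$$
Since $BA=0$, the initial risk $L(0)=\frac1{2N}\sum_i\|y^i\|^2$ does not depend on $\alpha$. So $8L(0)\le\mu R^2$ for $\alpha$ large, and Theorem 2 (i) applies. Both thresholds on $\alpha$ depend only on the dataset and on the law of $\omega$. ∎
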